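# The Size of a Hidden Minimum-Norm Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Freund gave conditions under which a convex quadratic program with $n\times n$ Hessian $Q$ can be rewritten as a minimum (Euclidean) norm problem. We study how large the rewritten problem must be when auxiliary variables are allowed. Two features of his transformations are retained: the norm ranks all feasible points as the objective does, and the constraint coefficients are affine functions of $Q$, fixed in advance. The matrix of the norm may depend on $Q$ in any way. With at most $k<n^2$ auxiliary variables, the best worst-case number of nonzeros in this matrix is $\Theta(n^3/(n+k))$. For Hessians with a prescribed pattern of $m$ positions, we count these nonzeros together with the occurrences of entries of $Q$ in the constraints. A total of $O(n\sqrt m)$ suffices under Freund's conditions, and for $2n\le m\le (n/\log n)^2$ some patterns require $\Omega(n\sqrt m/\log n)$. For patterns of linear size, the optimal exponent in this class of transformations is therefore $3/2$.

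**Key Words:** Quadratic program, minimum norm problem, extended formulation, fill-in, lower bound.

**Running Header:** Size of Hidden Norm Problems.

---

Let $Q$ be a symmetric positive semi-definite matrix of order $n$, and consider the two programs

$$\text{QP:}\quad \underset{x}{\text{minimize}}\ \ \tfrac12x^tQx+q^tx\qquad\text{subject to: } Ax\ge b,$$

$$\text{NP:}\quad \underset{w}{\text{minimize}}\ \ \|Cw+d\|\qquad\text{subject to: } Ew\ge f,$$

where the norm is Euclidean. Freund [3, Proposition 1 and its proof] showed that if the system

$$A^t\pi+Qs=q,\qquad A^t\delta-Qs=-q,\qquad b^t\pi+b^t\delta\ge0,\qquad \pi,\delta\ge0\tag{1}$$

has a solution $(\bar\pi,\bar\delta,\bar s)$, then on the feasible region the objective of QP differs from $\frac12(x+\bar s)^tQ(x+\bar s)$ by a constant. Any factorization $Q=M^tM$ then turns QP into an instance of NP with $C=M$. System (1) is always solvable when $Q$ is positive definite. He obtained a parallel result for the dual program.

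This note asks how economical such a transformation can be made. The factor $M$ can be much larger than the program it came from: for some patterns with $O(n)$ positions, Cholesky elimination creates $\Omega(n^2)$ fill in every order [9]. The same factor is used to express a quadratic objective through a second-order cone, a step that some recent solvers avoid [5].

The norm has to represent the objective only on the feasible region, so additional variables tied to $x$ by equations may simplify it. We allow such variables, and keep two properties that Freund's primal and dual transformations share. First, the norm ranks all feasible points as the objective does. Second, the constraint matrix is assembled directly from the data, so the results of any factorization appear only in the norm.

Within this class we find the trade-off between the number of auxiliary variables and the number of nonzeros in the norm, up to a constant factor (Proposition 5). In particular, $\Theta(n^2)$ auxiliary variables are necessary and sufficient to make the squared norm separable. For Hessians with $O(n)$ positions, the optimal worst-case size is $n^{3/2}$ up to a factor $O(\log n)$ (Proposition 6).

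The closest earlier work concerns factors in the original variables. Lipton, Rose, and Tarjan [9] bound the fill of triangular factors. Boman, Chen, Parekh, and Toledo [1] and Johnston, Moein, and Plosker [6] study sums of squares of sparse linear forms. Kyng and Sachdeva [7] construct approximate factors of nearly linear size for Laplacians. We know of no earlier lower bound on the norm that permits auxiliary variables defined through the data.

Our upper bound adapts George's idea [4] of leaving the off-diagonal blocks of a block factorization implicit. The main contribution is the lower bound. It combines two classical observations. The exponents in the leading monomial of a symmetric polynomial are non-increasing, and leading terms whose exponents have different parities cannot cancel. The second is familiar from Springer's theorem on quadratic forms [8, Chapter VI].

We begin by making the class of transformations precise. Fix $A$ and $b$. A *template* with $k$ auxiliary variables is a matrix $E(Q)$, with $n+k$ columns and any number of rows, whose entries are affine functions of the entries $Q_{ij}$, $i\le j$. Its *length* is the total number of nonconstant terms in these functions. A *formulation* of QP on the template is an instance of NP, with $w=(x,y)\in\mathbb R^n\times\mathbb R^k$ and $E=E(Q)$, that has the following two properties.

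(F1) The feasible region of NP projects onto $\{x\mid Ax\ge b\}$.

(F2) For all feasible $w=(x,y)$ and $\tilde w=(\tilde x,\tilde y)$,

$$\|Cw+d\|\ge\|C\tilde w+d\|\iff \tfrac12x^tQx+q^tx\ge\tfrac12\tilde x^tQ\tilde x+q^t\tilde x.$$

Property (F2) is the monotonicity condition of [3], imposed on the whole enlarged feasible region. The arrays $C$, $d$, and $f$ may be arbitrary functions of the data, and $C$ may have any number of rows. We write $\operatorname{nz}(C)$ for its number of nonzeros.

A *pattern* is a symmetric set of positions $(i,j)$ that includes the diagonal. The matrix $Q$ *has* the pattern if it vanishes at all other positions.

**Proposition 1.** Fix a pattern with $m$ positions and an integer $p$, $1\le p\le n$. There is a template with at most $(p-1)n$ auxiliary variables and length at most $2(p-1)m$ with the following property. If $Q$ has the pattern and (1) is solvable, then QP has a formulation on the template with
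$$\operatorname{nz}(C)\le 4n^2/p.$$
Apart from one copy of $A$, every nonzero entry of the template is plus or minus an entry of $Q$.

**Proof:** Divide $\{1,\dots,n\}$ into blocks $B_1,\dots,B_p$ of size at most $\lceil n/p\rceil$. Put $T_0=\emptyset$, $T_j=B_1\cup\dots\cup B_j$, and $u=x+\bar s$.

For $1\le j<p$, introduce variables $y^j$ indexed by $T_j$, and let $u^j$ be the vector that equals $y^j$ on $T_j$ and $u$ elsewhere. Put $u^0=u$ and $u^p=y^p=0$. Add to $Ax\ge b$ the equations

$$(Qu^j)_{T_j}=0,\qquad j=1,\dots,p-1,\tag{2}$$

each written as two inequalities. The terms involving $\bar s$ go to the right-hand side, so this is a template of the stated form and length.

For each $j$, equation (2) says that $y^j$ minimizes $(u^j)^tQu^j$. A nonnegative quadratic function attains its minimum, so (F1) holds. Note that (2) also holds trivially for $j=0$ and $j=p$.

Take any solution of (2), and set $h^j=u^{j-1}-u^j$. This vector vanishes outside $T_j$, so $(h^j)^tQu^j=0$. Consequently
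$$(u^{j-1})^tQu^{j-1}=(u^j)^tQu^j+(h^j)^tQh^j.$$
Also $(Qh^j)_{T_{j-1}}=0$. Hence $h^j$ minimizes the form $Q$ among the vectors that vanish outside $T_j$ and agree with $h^j$ on $B_j$. This minimum is a positive semi-definite quadratic form in $h^j_{B_j}=u_{B_j}-y^j_{B_j}$. Its matrix, a generalized Schur complement, depends only on $Q$ and $j$. Write that matrix as $R_j^tR_j$, with $R_j$ square. Summing over $j$ gives

$$u^tQu=\sum_{j=1}^p\big\|R_j\big(x_{B_j}-y^j_{B_j}+\bar s_{B_j}\big)\big\|^2 .$$

Take the right-hand side as $\|Cw+d\|^2$. Then (F2) follows from Freund's result, and
$$\operatorname{nz}(C)\le2\sum_j|B_j|^2\le2n\lceil n/p\rceil\le4n^2/p.\qquad\text{[X]}$$

**Remark 1.** The case $p=1$ is Freund's transformation. For $p=n$, we may introduce a further variable for each difference $x_j-y^j_j$. This gives a formulation with at most $n^2$ auxiliary variables in which each row of $C$ has at most one nonzero.

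For the lower bounds we assume that the origin is an interior point of $\{x\mid Ax\ge b\}$. We call QP a *test program* if $q=0$ and $Q$ is positive definite. For a test program, (1) has the zero solution.

A *basis* of a template is a pair $(\alpha,\beta)$, where $\alpha$ is a set of rows, $\beta$ is a set of auxiliary columns, and $|\alpha|=|\beta|$. Put $D=\det E_{\alpha\beta}(Q)$, with $D=1$ for the empty basis. When $D\ne0$, let $G$ be the $(n+k)\times n$ matrix of the map $x\mapsto(x,y)$ defined by

$$y_\beta=-E_{\alpha\beta}^{-1}E_{\alpha x}\,x,\qquad y_j=0\quad(j\notin\beta).$$

Here $E_{\alpha x}$ consists of the rows $\alpha$ and the first $n$ columns of $E(Q)$.

**Proposition 2.** For every formulation of a test program, there are a basis with $D\neq0$ and a number $\gamma>0$ such that
$$\|CGx\|^2=\gamma\,x^tQx\qquad\text{for all }x\in\mathbb R^n.$$

**Proof:** A linear map carries the relative interior of a convex set onto the relative interior of its image [10, Theorem 6.6]. The feasible region of NP therefore has a relative interior point of the form $w^0=(0,y^0)$. Let $E'$ consist of the always-active rows of $E(Q)$. The affine hull of the region is $w^0+\ker E'$, and it projects onto $\mathbb R^n$. Thus the first $n$ columns of $E'$ lie in the span of its auxiliary columns.

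Choose a largest nonsingular submatrix of the auxiliary columns of $E'$, and let $(\alpha,\beta)$ be its rows and columns. The rows $\alpha$ span the row space of $E'$, so $E'G=0$. It follows that $w^0+Gx$ is feasible for all small $x$.

By (F2), the function $\|C(w^0+Gx)+d\|^2$ has a local minimum at $x=0$. It has no linear term, and so equals a constant plus $\|CGx\|^2$. By (F2) and homogeneity, the forms $\|CGx\|^2$ and $x^tQx$ rank all of $\mathbb R^n$ in the same way. The first is therefore a positive constant $\gamma$ on the ellipsoid $x^tQx=1$, and the result follows by scaling. [X]

The hard Hessians will be sums of interchangeable terms. A *symmetric family of rank $r$* is a set of matrices

$$Q(\mu,c,z)=\mu P+\sum_{i=1}^r c_iF(z_i),$$

where $\mu,c_1,\dots,c_r$ are scalars and $z_1,\dots,z_r$ range over a common real parameter space. The ingredients must satisfy the following conditions.

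- The matrix $P$ is positive semi-definite, and the columns of an $n\times r$ matrix $U$ form a basis of its null space.
- The matrix $F(\cdot)$ is symmetric, with polynomial entries.
- We have $U^tF(\cdot)U=v(\cdot)v(\cdot)^t$, where $v$ is a polynomial map whose values span $\mathbb R^r$.

Let $V$ be the matrix with rows $v(z_1)^t,\dots,v(z_r)^t$. Then $\det V$ is not identically zero, and

$$U^tQU=V^t\operatorname{diag}(c)V.\tag{3}$$

The *degree* of a template on the family is the largest total degree in $c$ of a minor of $E(Q(\mu,c,z))$ of order at most $k$. Each entry of this matrix is affine in $c$. Therefore

$$\text{degree}\ \le\ \min\{\,k,\ \text{number of entries that depend on }c\,\}.\tag{4}$$

Given a basis, and a member of the family with $c>0$ and $D\det V\ne0$, define

$$Y=GUV^{-1}\operatorname{diag}(c)^{-1/2}.$$

The rows of $Y$ correspond to the variables of NP. By (3), they express these variables in coordinates in which the form $Q$, restricted to the null space of $P$, is the sum of $r$ squares. The next proposition says that, when the weights $c_i$ are widely separated, any set of variables sees essentially a subset of these coordinates. In the upper half
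$$H=\{j\mid r/2<j\le r\},$$
this subset consists of only a few intervals.

**Proposition 3.** Let finitely many templates be given, each of degree at most $\Delta$ on a symmetric family of rank $r$. Put $\tau=\lceil4\Delta/r\rceil+2$. The family has a positive definite member, with $c>0$ and $\det V\ne0$, for which the following holds. For each template and each basis with $D\ne0$, one can assign to every set $S$ of rows of $Y$ a set $I(S)\subseteq\{1,\dots,r\}$ such that:

(i) $|I(S)|\le|S|$, and $I(S)\subseteq I(S')$ whenever $S\subseteq S'$;

(ii) $I(S)\cap H$ is a union of at most $\tau$ intervals of integers;

(iii) every vector $\xi$ in the row space of $Y_S$ satisfies $\sum_{j\notin I(S)}\xi_j^2\le\|\xi\|^2/(2r)$.

**Proof:** Discard the bases for which $D$ vanishes identically on the family. Fix a template, a remaining basis, and a set $S$ of rows of $GU$ that is linearly independent over the field of rational functions of $(\mu,c,z)$. For $I\subseteq\{1,\dots,r\}$ with $|I|=|S|$, let $V_{I^c}$ consist of the rows of $V$ outside $I$. Define

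$$\varphi_I=D\det\begin{bmatrix}(GU)_S\\V_{I^c}\end{bmatrix},\qquad \Phi_I=\varphi_I^2\prod_{j\notin I}c_j,\qquad \Phi=\sum_I\Phi_I .$$

Multiplying the displayed matrix on the right by $V^{-1}$ shows that the minor of $(GU)_SV^{-1}$ in the columns $I$ is $\pm\varphi_I/(D\det V)$. Hence some $\varphi_I$ is nonzero, and wherever $Y$ is defined,

$$(\det Y_{S,I})^2=\frac{\Phi_I}{(D\det V)^2\,c_1\cdots c_r}.\tag{5}$$

*Step 1: $\Phi$ is a polynomial of degree at most $2\Delta+r$ in $c$.* Put $X=E_{\alpha\beta}^{-1}E_{\alpha x}$. The rows of $G$ are unit vectors, rows of $-X$, and zero rows. Every nonzero minor of $G$ is thus, up to sign, a minor of $X$, the empty minor being 1. The minors of $X$ are, up to sign, the maximal minors of $[\mathrm{Id},X]$. After multiplication by $D$, they become the maximal minors of $[E_{\alpha\beta},E_{\alpha x}]$. These have order at most $k$, and so are polynomials of degree at most $\Delta$ in $c$.

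By Laplace expansion and the Cauchy–Binet formula, $\varphi_I$ is a combination of these polynomials, with coefficients that are polynomials in $z$ alone. Hence $\varphi_I$ has degree at most $\Delta$ in $c$, which proves the claim.

*Step 2: the leading monomial of $\Phi$.* Regard all polynomials as polynomials in $(\mu,c)$ with coefficients in $\mathbb R[z]$. Order monomials lexicographically, with $\mu\succ c_1\succ\dots\succ c_r$.

In the leading monomial of a nonzero $\Phi_I$, the exponent of $c_j$ is even exactly when $j\in I$. Different sets $I$ therefore give different leading monomials. Let $I(S)$ be the set that gives the largest one, say $\mu^{e_0}c_1^{e_1}\cdots c_r^{e_r}$. This is also the leading monomial of $\Phi$, and

$$I(S)=\{\,j\in\{1,\dots,r\}\mid e_j\text{ is even}\,\}.\tag{6}$$

A permutation of the pairs $(c_i,z_i)$ leaves $Q$, $D$, and $G$ unchanged and permutes the rows of $V$. It therefore permutes the $\Phi_I$ and fixes $\Phi$. Thus every rearrangement of $e_1,\dots,e_r$ gives a monomial that also occurs in $\Phi$. Since our monomial is the largest,
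$$e_1\ge e_2\ge\dots\ge e_r.$$

Step 1 now gives $je_j\le2\Delta+r$. For $j\in H$ this implies $0\le e_j<4\Delta/r+2\le\tau$. So $H$ divides into at most $\tau$ intervals on each of which $e_j$ is constant, and (ii) follows from (6).

*Step 3: choice of the member.* There are only finitely many templates, bases, and sets $S$ and $I$. Fix $z$ so that $\det V\ne0$ and so that the leading coefficients of all the nonzero polynomials $D$ and $\Phi_I$ are nonzero. Let $L\ge3$ be an integer larger than every exponent in these polynomials, and put

$$\mu=\theta^{L^r},\qquad c_i=\theta^{L^{r-i}}\quad(i=1,\dots,r).$$

As $\theta\to\infty$, the monomials concerned are ordered by growth rate exactly as they are ordered lexicographically. Hence $D\ne0$ and $\Phi_{I(S)}\neq0$ for large $\theta$, and $\Phi_I/\Phi_{I(S)}\to0$ for every $I\ne I(S)$.

The row space of $Y_S$ then has a basis matrix whose columns $I(S)$ form the identity. By Cramer's rule, its other entries are, up to sign, ratios $\det Y_{S,I}/\det Y_{S,I(S)}$ with $I\neq I(S)$. By (5) they tend to zero. Thus the row space of $Y_S$ converges to the coordinate subspace indexed by $I(S)$.

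For an arbitrary set $S$, choose a maximal subset $S_0$ that is independent over the field of rational functions, and put $I(S)=I(S_0)$. The minors of $(GU)_S$ of order greater than $|S_0|$ vanish identically. So $Y_S$ and $Y_{S_0}$ have the same row space for large $\theta$, and the convergence holds for every $S$. This gives (iii) for large $\theta$. Inclusions of row spaces pass to the limit, which gives (i).

Finally, write $Q$ in blocks according to the null space of $P$ and its orthogonal complement. By (3), the least eigenvalue of the first diagonal block is bounded away from zero for $\theta\ge1$. The off-diagonal block is $O(c_1)$. The second diagonal block, if present, has least eigenvalue at least $\kappa\mu-O(c_1)$ for some $\kappa>0$. Since $\mu\ge c_1^3$, this block is eventually positive definite, and its Schur complement differs from the first block by $O(c_1^2/\mu)=o(1)$. So $Q$ is positive definite for large $\theta$. [X]

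**Proposition 4.** Let $Q$ be the matrix provided by Proposition 3. In every formulation of the test program with Hessian $Q$, on any of the given templates, some $r$ rows of $C$ together contain at least
$$\frac{r^3}{256\,(r+\Delta)}$$
nonzeros.

**Proof:** Take the basis and the number $\gamma$ from Proposition 2, and put $\Gamma=\gamma^{-1/2}CY$. By (3), the $r$ columns of $\Gamma$ are orthonormal. Let $S_i$ be the support of row $i$ of $C$. Row $\Gamma_i$ lies in the row space of $Y_{S_i}$.

We first show that there are distinct rows $\rho(1),\dots,\rho(r)$ with

$$j\in I(S_{\rho(j)}),\qquad j=1,\dots,r.\tag{7}$$

Otherwise, by Hall's theorem, some set $J\subseteq\{1,\dots,r\}$ meets $I(S_i)$ for fewer than $|J|$ rows $i$. Choose a unit vector $\xi$, supported on $J$, with $\Gamma_i\xi=0$ for these rows. For every other row, (iii) gives $(\Gamma_i\xi)^2\le\|\Gamma_i\|^2/(2r)$. Since $\sum_i\|\Gamma_i\|^2=r$, we obtain $1=\|\Gamma\xi\|^2\le1/2$, a contradiction.

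Put $g=\lfloor r/(4\tau)\rfloor$. We distinguish two cases.

*Case 1: $g=0$.* By (7) and (i), none of the rows $\rho(j)$ is zero. Together they contain at least $r\ge r^2/(4\tau)$ nonzeros.

*Case 2: $g\ge1$.* The set $H$ contains $2\tau g$ consecutive integers. Divide them into $g$ arithmetic progressions, each with $2\tau$ terms and common difference $g$.

Let $J$ be one of these progressions, and put $S=\bigcup_{j\in J}S_{\rho(j)}$. By (7) and (i), $J\subseteq I(S)$. By (ii), the $2\tau$ terms of $J$ lie in at most $\tau$ intervals contained in $I(S)$. At least $\tau$ pairs of consecutive terms therefore lie in a common interval, and $I(S)$ contains the whole gap between the members of each such pair. Hence

$$\sum_{j\in J}|S_{\rho(j)}|\ \ge\ |S|\ \ge\ |I(S)|\ \ge\ \tau g.$$

Summing over the progressions, and using $g\ge r/(8\tau)$, we find at least $\tau g^2\ge r^2/(64\tau)$ nonzeros.

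In both cases the result follows from $\tau\le4(r+\Delta)/r$. [X]

For unrestricted Hessians, the upper and lower bounds agree up to a constant factor.

**Proposition 5.** Let $0\le k<n^2$.

(i) There is a template with at most $k$ auxiliary variables on which every QP for which (1) is solvable has a formulation with $\operatorname{nz}(C)\le8n^3/(n+k)$.

(ii) Suppose the origin is interior to $\{x\mid Ax\ge b\}$. For every finite list of templates with at most $k$ auxiliary variables each, there is a test program with the following property. In each of its formulations on a template from the list, some $n$ rows of $C$ together contain at least $n^3/(256(n+k))$ nonzeros.

**Proof:** For (i), use Proposition 1 with the full pattern and $p=\lfloor k/n\rfloor+1$. Then $(p-1)n\le k$ and $(n+k)/(2n)\le p\le n$.

For (ii), take the parameter space $\mathbb R^n$, with $P=0$, $U=\mathrm{Id}$, $v(z_i)=z_i$, and $F(z_i)=z_iz_i^t$. This is a symmetric family of rank $n$. By (4), Proposition 4 applies with $\Delta=k$. [X]

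**Remark 2.** If each row of $C$ is to have at most one nonzero, part (ii) forces $k\ge n^2/256-n$. So the number of variables in Remark 1 is of the best possible order. Because finite lists are allowed, it does not help to choose a pivot order, or any other combinatorial structure, after seeing $Q$.

**Remark 3.** The proofs tolerate two relaxations. If the entries of the templates are polynomials of degree at most $h$ in $Q$, then one can take $\Delta=hk$, and (ii) holds with $hk$ in place of $k$.

Also, for any fixed $K\ge1$, condition (F2) for test programs may be replaced by
$$x^tQx\le\|Cw+d\|^2\le K\,x^tQx\qquad\text{for all feasible }w.$$
In that case $Cw^0+d=0$ in the proof of Proposition 2, and $\Gamma=CY$ satisfies $\|\xi\|^2\le\|\Gamma\xi\|^2\le K\|\xi\|^2$. It then suffices to replace $2r$ by $2Kr$ in Proposition 3(iii), by taking $\theta$ larger.

**Remark 4.** The same trade-off holds for the dual program

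$$\text{QD:}\quad\underset{x,\lambda}{\text{maximize}}\ \ -\tfrac12x^tQx+b^t\lambda\qquad\text{subject to: } -Qx+A^t\lambda=q,\ \ \lambda\ge0 .$$

Suppose that some $\bar v,\bar z$ satisfy $A\bar v\ge b\ge A\bar z$, $Q\bar v=Q\bar z$, and $q^t\bar v=q^t\bar z$. Then the objective of QD differs from $-\frac12(x-\bar z)^tQ(x-\bar z)$ by a constant on its feasible region [3, Proposition 3 and its proof]. The construction of Proposition 1 applies with $u=x-\bar z$.

For the lower bound, take $A=\mathrm{Id}$, $b=0$, and $q=(1,\dots,1)^t$, so that $\bar v=\bar z=0$ will do. Then QD minimizes $\frac12x^tQx$, and the origin is interior to the projection of its feasible region onto $x$. This is all that the proof of Proposition 2 uses from (F1). Count $\lambda$ among the auxiliary variables. With $k$ further variables, the norm needs at least $n^3/(256(2n+k))$ nonzeros in the worst case. This includes norms that involve $\lambda$, which are excluded in [3, Proposition 4].

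Neither restriction on the transformations can simply be dropped from Proposition 5.

**Example 1.** If the constraints may contain arbitrary computed numbers, one can minimize $\|y\|$ subject to $y=M(x+\bar s)$ and $Ax\ge b$, with $M$ square. Then $k=\operatorname{nz}(C)=n$, although the nonzeros of $M$ have only moved into the constraints.

**Example 2.** If only the optimal solution has to be preserved, then, as Freund observes, a program with a unique optimum $x^*$ can be given the objective $\|x-x^*\|$. Here $k=0$ and $\operatorname{nz}(C)=n$.

## An Application to Sparse Quadratic Programs

When $Q$ is sparse, the added constraints should be charged for as well. Define the *size* of a formulation to be $\operatorname{nz}(C)$ plus the length of its template. For the formulations of Proposition 1, the size bounds the number of nonzeros in $C$ and $E$ beyond those of $A$. In the lower bound, constant coefficients and auxiliary variables are free, and the template may be designed for the pattern.

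**Proposition 6.** Let $n\ge160$ and $2n\le m\le n^2$.

(i) Every pattern with at most $m$ positions has a template with the following property. If $Q$ has the pattern and (1) is solvable, then QP has a formulation on the template of size at most $6n\sqrt m$.

(ii) Suppose the origin is interior to $\{x\mid Ax\ge b\}$. There is a pattern with at most $m$ positions such that, for every template, some test program with this pattern has no formulation on the template of size less than
$$\kappa\,\frac{n}{\log n}\,\min\Big\{\sqrt m,\ \frac n{\log n}\Big\},$$
where $\kappa>0$ is an absolute constant.

**Proof:** For (i), take $p=\lceil n/\sqrt m\rceil$ in Proposition 1. The length is at most $2n\sqrt m$, and $\operatorname{nz}(C)\le4n\sqrt m$.

For (ii), we place several symmetric families in one pattern, in such a way that they depend on $c$ at disjoint sets of positions. Let $N$ be the largest power of two with $80N\log_2N\le n$, and put $r=N/2$. Then $r=\Theta(n/\log n)$. For $a\in\mathbb R^r$, let
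$$\psi_a(z)=a_0+a_1z+\dots+a_{r-1}z^{r-1}.$$
The letters $\omega$ and $\zeta$ will denote $N$th roots of unity.

The fast Fourier transform [2] computes all the values $\psi_a(\omega)$ from $a$ by forming $N\log_2N$ complex quantities. Each is a fixed linear combination of at most two inputs or earlier quantities. Assign one coordinate of $x$ to each $a_i$, and two coordinates, for the real and imaginary parts, to each of these quantities. The computation becomes a system of $2N\log_2N$ homogeneous real equations, each in at most five variables. Denote the complex output variables by $\chi_\omega$.

Assign $2N$ more coordinates to complex variables $\chi'_\omega$. In all we have used at most $5N\log_2N\le n$ coordinates.

For each $\zeta$, let $x^tP_\zeta x$ be the sum of

- the squared residuals of the equations above,
- the terms $|\chi'_{\zeta\omega}-\chi_\omega|^2$ for all $\omega$, and
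- the squares of the unused coordinates.

The null space of $P_\zeta$ is parametrized by $a$, say as $x=U_\zeta a$. On it, $\chi'_{\zeta\omega}=\chi_\omega=\psi_a(\omega)$.

Let $\Lambda_\omega$ be the Lagrange polynomials for interpolation at the $N$th roots of unity. For real $z$, define the symmetric matrix $F_\zeta(z)$ by

$$x^tF_\zeta(z)x=\operatorname{Re}\sum_\omega\Lambda_\omega(z)\,\chi_\omega\,\chi'_{\zeta\omega}.$$

Since $\psi_a^2$ has degree less than $N$, this form takes the value $\psi_a(z)^2$ at $x=U_\zeta a$. Thus $P_\zeta$, $U_\zeta$, and $F_\zeta$ define a symmetric family of rank $r$, with $v(z)=(1,z,\dots,z^{r-1})^t$.

Let $\Pi_\zeta$ be the set of $8N$ positions that pair a coordinate of $\chi_\omega$ with a coordinate of $\chi'_{\zeta\omega}$, for some $\omega$. These sets are pairwise disjoint. In the family indexed by $\zeta$, only the entries in $\Pi_\zeta$ depend on $c$.

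Select
$$\nu=\min\{N,\lfloor m/(32N)\rfloor\}$$
values of $\zeta$. Since $m\ge160N$, we have $\nu\ge1$ and $r\nu\ge\min\{2r^2,m/128\}$. Let the pattern consist of the diagonal, the positions that pair two variables of one Fourier equation, and the selected sets $\Pi_\zeta$. All members of the selected families have this pattern. Its number of positions is at most

$$n+40N\log_2N+8N\nu\ \le\ \frac m2+\frac m4+\frac m4\ =\ m.$$

Now take a template of length $\ell$. For some selected $\zeta$, at most $\ell/\nu$ of its terms involve positions in $\Pi_\zeta$. By (4), the template has degree at most $\ell/\nu$ on that family. Proposition 4 provides a test program all of whose formulations satisfy

$$\operatorname{nz}(C)\,\Big(r+\frac\ell\nu\Big)\ge\frac{r^3}{256}.$$

The size $\sigma=\operatorname{nz}(C)+\ell$ therefore satisfies $\sigma r\ge r^3/512$ or $\sigma^2/\nu\ge r^3/512$. In either case
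$$\sigma\ge\frac r{512}\min\{r,\sqrt m\},$$
which proves (ii). [X]

**Remark 5.** A single family from this proof gives a bound in a more generous setting. Take $m=2n$, allow any finite list of templates, and charge only one unit for each nonconstant entry of a template, however many terms it contains. Apply Proposition 4 to the templates in the list that have at most $r^{3/2}$ nonconstant entries. On these, some test program requires $\operatorname{nz}(C)\ge r^{3/2}/512$, and every other template already costs more than $r^{3/2}$. The worst-case cost is thus $\Omega((n/\log n)^{3/2})$, and the exponent is again $3/2$.

For patterns of linear size, auxiliary variables thus lower the worst-case exponent from the 2 of a Cholesky factor to $3/2$, and no formulation of the kind studied here lowers it further. We do not know whether a smaller exponent is possible when the constraints may contain arbitrary computed numbers, all of them counted, or when (F2) is required only after minimizing over the auxiliary variables.
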